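# Synchronization in networks with slow heterogeneous adaptation: a master stability approach for periodic and chaotic nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear stability of synchronization in slowly adapting networks in which every link has its own plasticity rule and its own adaptation rate. For phase oscillators with a common rate, Berner and Yanchuk reduced this problem to one quadratic equation per mode. We show that their reduction can predict stability incorrectly when the structure matrices do not commute. We replace it by a criterion for general smooth nodes and arbitrary directed networks that admit a synchronous state, without commutation or diagonalizability. The main assumption is that, for frozen weights, transverse perturbations decay exponentially in the mean, locally uniformly in the Laplacian eigenvalue. The nodes then enter through a single holomorphic function, and an explicit matrix bounds the largest Lyapunov exponent to first order. For periodic states, this matrix gives all slow exponents to first order. For any ergodic state, it does so in the sense of convergence in measure with respect to the rates, under a generic condition on minors. Examples show that the mean cannot be replaced by a lower moment, and that convergence can fail at individual parameter values.

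**Keywords:** adaptive networks, synchronization, synaptic plasticity, master stability approach, Lyapunov exponents, averaging

## 1 Introduction

Synchronization is one of the basic forms of collective behavior in dynamical networks. Its stability is commonly studied with the master stability function of Pecora and Carroll [1], which is computed once for the nodes and then evaluated on the spectrum of the network. In adaptive networks, the coupling weights evolve together with the nodes [2]. They need not all obey the same law: in neurons, the plasticity rule depends on the location of the synapse [3].

Berner, Vock, Schöll and Yanchuk [4] obtained a master stability function for general nodes with one common rule. Berner and Yanchuk [5] allowed a different rule on each link, for phase oscillators with a common rate. Two weighted Laplacians then appear. Their main result [5, Proposition 2] gives one quadratic equation per mode. It is exact for commuting Laplacians, and is asserted to first order in the rate whenever the first Laplacian is diagonalizable. The extension to more realistic nodes is proposed in their conclusions.

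Later work treats cluster synchronization in adaptive networks [6] and gives sufficient conditions for the stability of steady states with heterogeneous links [7, 8]. For non-commuting layers of static networks, the modes are known to remain coupled [9]. Bursts of desynchronization in adaptively coupled chaotic systems were studied in [10]. We know of no criterion that is exact to first order for non-commuting rules and general periodic or chaotic nodes.

This work provides such a criterion (Theorem 2), assuming that the network with frozen weights is stable in the mean. We introduce a response function $\Phi$ of the nodes and evaluate it on the Laplacian as a matrix function. This gives a sufficient condition for stability under slow adaptation for every ergodic synchronous state. The condition is exact to first order for periodic states. For chaotic states it is exact in measure, provided certain minors do not vanish. For phase oscillators, the theorem corrects the non-commuting case of [5, Proposition 2]. The circulant applications in [5] are unaffected.

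For steady and periodic states, our argument is a form of classical singular perturbation theory [11]. Related results concern worst-case switching [12] and positive systems in rapidly varying environments [13]. The chaotic case is harder, because frozen perturbations may grow by unbounded factors before they decay, and because Lyapunov exponents can be discontinuous [14]. We treat it by combining the subharmonicity of Lyapunov exponents [15, 16] with an idea from Friedland's solution of the multiplicative inverse eigenvalue problem [17]. No mixing or positivity is assumed.

Section 2 describes the model. Section 3 states and proves the main result. Section 4 applies it to phase oscillators and shows, with two chaotic examples, the limits of any improvement. Section 5 concludes.

## 2 Model

We consider $N\ge2$ nodes $x_i\in\mathbb R^d$, some of whose coordinates may be angles:
$$
\dot x_i=f(x_i)+\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(x_i,x_j),\qquad
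\dot\kappa_{ij}=-\epsilon r_{ij}\big(\kappa_{ij}+h_{ij}(x_i-x_j)\big). \tag{1}
$$
The functions $f,g,h_{ij}$ are $C^1$. There is one weight $\kappa_{ij}$ for each of the $k\ge1$ links, that is, pairs with $a_{ij}\neq0$. The numbers $r_{ij}>0$ are relative adaptation rates, and $\epsilon>0$ is small. The model of [5] has $x_i\in S^1$, constant $f$, a coupling $g(x_i-x_j)$, and $r_{ij}=1$.

As in [5], we assume that $w=\sum_j a_{ij}h_{ij}(0)$ does not depend on $i$. Then (1) has the synchronous solutions
$$
x_i=s_t,\qquad \kappa_{ij}=-h_{ij}(0),\qquad \dot s=f(s)-w\,g(s,s).
$$
A *synchronous state* is a compact invariant set $X$ of the flow $s\mapsto s_t$ together with an ergodic probability measure on $X$. We write $\mathbb E$ for the average over $s$. The state is *uniquely ergodic* if $X$ carries no other invariant probability measure. Equilibria, periodic orbits and quasiperiodic tori have this property.

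## 3 Master stability approach

Let $L^h$ and $L^{\mathrm D_lh}$, $l=1,\dots,d$, be the matrices with zero row sums and off-diagonal entries $a_{ij}h_{ij}(0)$ and $a_{ij}\partial_lh_{ij}(0)$, respectively. They act on the transverse space $V=\mathbb C^N/\operatorname{span}(1,\dots,1)$. Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of $L^h$ on $V$. Put
$$
F(s)=\mathrm Df(s)-w(\mathrm D_1g+\mathrm D_2g)(s,s),\qquad G(s)=-\mathrm D_2g(s,s),\qquad b(s)=g(s,s).
$$
The transverse variations $\xi\in V\otimes\mathbb C^d$ of the nodes and $\chi\in\mathbb C^k$ of the weights satisfy
$$
\dot\xi=\big(I\otimes F(s_t)+L^h\otimes G(s_t)\big)\xi+B\chi\otimes b(s_t),\qquad
\dot\chi=-\epsilon R(\chi+C\xi). \tag{2}
$$
Here $R=\operatorname{diag}(r_{ij})$, $(B\chi)_i=\sum_ja_{ij}\chi_{ij}$, and $(C\xi)_{ij}=\mathrm Dh_{ij}(0)(\xi_i-\xi_j)$. Let $\Lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the Lyapunov exponents of (2). We call the state *stable* if $\Lambda<0$ and *unstable* if $\Lambda>0$.

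Let $U_\mu(t,s)$ be the propagator of the $d$-dimensional equation $\dot\zeta=(F(s_t)+\mu G(s_t))\zeta$. Its largest exponent $\Lambda_0(\mu)$ is the classical master stability function. For $0<q\le1$, let $\Omega_q\subset\mathbb C$ be the open set of points near which $\mathbb E\|U_\mu(t,\cdot)\|^q$ decays exponentially in $t$, uniformly in $\mu$. On $\Omega_1$ we define the *master response function*
$$
\Phi(\mu)=\int_0^\infty\mathbb E\big[U_\mu(t,s)\,b(s)\big]\,\mathrm dt\in\mathbb C^d. \tag{3}
$$
It is holomorphic, since the integral converges locally uniformly. Like $\Lambda_0$, it depends on the network and the rules only through $w$. If all $\mu_i\in\Omega_1$, its components define matrix functions $\Phi_l(L^h)$ on $V$. We combine them into a map $\Phi(L^h):V\to V\otimes\mathbb C^d$.

**Proposition 1.** *Let $U(t,s)$ be the propagator of $I\otimes F+L^h\otimes G$. If all $\mu_i\in\Omega_q$, then $\mathbb E\|U(t,\cdot)\|^q$ decays exponentially. If $q=1$, then moreover*
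$$\int_0^\infty\mathbb E\big[U(t,s)(I\otimes b(s))\big]\,\mathrm dt=\Phi(L^h).$$

*Proof.* Integrating over small circles around the $\mu_i$, we have
$$
U(t,s)=\frac1{2\pi\mathrm i}\oint(\mu-L^h)^{-1}\otimes U_\mu(t,s)\,\mathrm d\mu,
$$
because both sides solve the same initial value problem. The function $\mu\mapsto\|U_\mu(t,s)\|^q$ is subharmonic. Its maximum on the circles is therefore at most a constant times its integral over slightly larger discs. Taking the average gives the first claim. The second follows from Fubini's theorem. ∎

When all $\mu_i\in\Omega_1$, define
$$
W=I+C\,\Phi(L^h)B,\qquad M=-RW,\qquad Z=\sum_{l=1}^dL^{\mathrm D_lh}\,\Phi_l(L^h). \tag{4}
$$
The operator $Z$ maps $V$ to $\mathbb C^N$, and we regard it as an $N\times N$ matrix with zero row sums. Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $M$, ordered by decreasing real part. We have $BC\Phi(L^h)=-Z$. Hence, for a common rate $r_{ij}=1$, the eigenvalues $\sigma_j\ne-1$ are those of $Z-I$ that differ from $-1$.

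**Theorem 2.** *Consider a synchronous state of (1), and let $\epsilon\downarrow0$.*

*(a) We have $\limsup\Lambda=\max\{0,\Lambda_0(\mu_1),\dots,\Lambda_0(\mu_{N-1})\}$. If all $\mu_i\in\Omega_q$, then $\Lambda\le c\,\epsilon^q$ for some constant $c$.*

*In the remaining statements, assume that all $\mu_i\in\Omega_1$.*

*(b) For all rules and rates, $\Lambda\le\epsilon\operatorname{Re}\sigma_1+o(\epsilon)$. In particular, if $\operatorname{Re}\sigma_1<0$, the state is stable for all small $\epsilon$.*

*(c) If the state is uniquely ergodic, then $\Omega_1=\{\Lambda_0<0\}$ and, for all rules and rates,*
$$
\lambda_j/\epsilon\to\operatorname{Re}\sigma_j,\qquad j=1,\dots,k. \tag{5}
$$

*(d) For any ergodic state, if no principal minor of $W$ vanishes, then (5) holds in Lebesgue measure on every bounded set of rates $(r_{ij})\in(0,\infty)^k$.*

*(e) For any ergodic state and $r_{ij}=1$, suppose that no principal minor of $(Z_{ij})_{i,j<N}$ vanishes. Multiply the slopes $\mathrm Dh_{ij}(0)$ by gains $\gamma_i$, and form $M$ with the new slopes. Then $\Lambda/\epsilon\to\operatorname{Re}\sigma_1$ in Lebesgue measure on every bounded set of $\gamma\in\mathbb R^N$.*

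The condition in (d) is generic. If all slopes are multiplied by $t$, each principal minor of $W$ becomes a polynomial in $t$ with value $1$ at $t=0$, so only finitely many $t$ are excluded. Under this condition, (b) and (d) give $\limsup\Lambda/\epsilon=\operatorname{Re}\sigma_1$ for almost every choice of rates.

### 3.1 Averaging with unbounded transient growth

We work with the more general system
$$
\dot\xi=\mathcal A(s_t)\xi+\mathcal B(s_t)\chi,\qquad \dot\chi=\epsilon(\mathcal C\xi+\mathcal D\chi),\qquad\chi\in\mathbb C^n. \tag{6}
$$
The matrices $\mathcal A,\mathcal B$ are continuous on $X$. The constant matrices $\mathcal C,\mathcal D$ depend affinely on a parameter $p\in\mathbb C^m$. Let $U$ be the propagator of $\mathcal A$, and $P$ that of (6). The sum of the $j$ largest exponents is
$$
S_j(\epsilon,p)=\lim_{t\to\infty}\tfrac1t\mathbb E\log\|{\wedge^j}P(t,\cdot)\|=\inf_{t>0}\tfrac1t\mathbb E\log\|{\wedge^j}P(t,\cdot)\|. \tag{7}
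$$
Along $t=2^l$ the limit is decreasing. Hence $S_j$ is plurisubharmonic in $p$ and subharmonic in $\epsilon\in\mathbb C$, as in [15, 16].

We say that $(\mathrm H_q)$ holds if $\mathbb E\|U(t,\cdot)\|^q$ decays exponentially. Under $(\mathrm H_1)$, put
$$
Y(s)=\int_0^\infty U(t,s)\,\mathrm dt,\qquad H=\mathbb E[Y\mathcal B],\qquad\mathcal M_p=\mathcal D+\mathcal CH.
$$
Let $\bar S_j(p)$ be the sum of the $j$ largest real parts of the eigenvalues of $\mathcal M_p$. We call $j$ a *gap index* if $j\in\{0,n\}$ or if the $j$th real part exceeds the next one.

**Proposition 3.** *Let $1\le j\le n$ and $\epsilon\downarrow0$.*

*(i) Under $(\mathrm H_q)$, $S_1\le c\,\epsilon^q$.*

*(ii) Under $(\mathrm H_1)$, $S_j/\epsilon\le\bar S_j+o(1)$, locally uniformly in $p$.*

*(iii) If the state is uniquely ergodic and $\sup_s\|U(t,s)\|$ decays exponentially, then $S_j/\epsilon\to\bar S_j$ for every $p$.*

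*Proof.* The letter $c$ denotes positive constants independent of $s$ and $\epsilon$. We use the Lyapunov norm
$$
\|\xi\|_s=\int_0^\infty e^{\delta t}|U(t,s)\xi|\,\mathrm dt,\qquad\text{and put}\qquad \rho(s)=\int_0^\infty e^{\delta t}\|U(t,s)\|\,\mathrm dt.
$$
Since $\rho^q\le c\sum_{l\ge0}e^{q\delta l}\|U(l,s)\|^q$, we have $\mathbb E\rho^q<\infty$ for small $\delta>0$. Since $\mathcal A$ is bounded,
$$
c^{-1}|\xi|\le\|\xi\|_s\le\rho(s)|\xi|,\qquad \rho(s_t)\le c\rho(s)\quad(0\le t\le1).
$$
Along solutions of (6), for almost every $t$,
$$
\tfrac{\mathrm d}{\mathrm dt}\|\xi\|_{s_t}\le-\delta\|\xi\|_{s_t}-|\xi|+c\rho(s_t)|\chi|. \tag{8}
$$
For fixed $\epsilon$, the norms used below differ from the Euclidean norm by factors with integrable logarithm. They may therefore be used in (7). On exterior powers we take the largest norm with $\|v_1\wedge\dots\wedge v_j\|\le\prod\|v_i\|$.

(i) Let $\mathcal N=|\chi|+\epsilon(1+\|\mathcal C\|)\|\xi\|_{s_t}$. By (8), $\dot{\mathcal N}\le c\epsilon\rho(s_t)|\chi|$. In the variables $(\epsilon\xi,\chi)$, the coefficients of (6) are bounded uniformly for $\epsilon\le1$. Thus $|\chi(t)|\le c\mathcal N(0)$ on $[0,1]$, and $\mathcal N(1)\le(1+c\epsilon\rho(s))\mathcal N(0)$. It follows that
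$$
S_1\le\mathbb E\log(1+c\epsilon\rho)\le q^{-1}(c\epsilon)^q\,\mathbb E\rho^q.
$$

(ii) As $\bar S_j$ is continuous, it suffices to consider sequences $\epsilon\to0$ and $p_\epsilon\to p$. Along solutions, $\frac{\mathrm d}{\mathrm dt}(Y\xi)=-\xi+Y\mathcal B\chi$. The variables $z=\epsilon\xi$ and $\psi=\chi+\mathcal CYz$ therefore satisfy
$$
\dot\psi=\epsilon(\mathcal D+\mathcal CY\mathcal B)\chi,\qquad \dot z=\mathcal Az+\epsilon\mathcal B\chi,\qquad \chi=\psi-\mathcal CYz. \tag{9}
$$
Now use the norm $\mathcal N=|\psi|+\|z\|_{s_t}$, and suppose $\mathcal N(0)\le1$. We have $|Yz|\le\|z\|_{s_t}$ and $\|\mathcal D+\mathcal CY\mathcal B\|\le c\rho$. By (8), (9) and Gronwall's inequality,
$$
\mathcal N(t)\le\exp\Big(c\epsilon\int_0^t\rho(s_\tau)\,\mathrm d\tau\Big). \tag{10}
$$

Fix $T>0$. By Birkhoff's theorem, for almost every $s$ and for $\varphi=\rho$ and $\varphi=Y\mathcal B$,
$$
\epsilon\int_0^{\tau/\epsilon}\varphi(s_t)\,\mathrm dt\to\tau\,\mathbb E\varphi\quad\text{uniformly for }0\le\tau\le T. \tag{11}
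$$
Fix such an $s$. All estimates below are uniform in $t\le T/\epsilon$ and in the initial condition.

By (10), $\mathcal N$ is bounded, and by (9) so is the total variation of $\psi$. By (11), the integrals of $\epsilon\rho$ over intervals of length one tend to zero uniformly. Hence (8) gives $\|z(t)\|_{s_t}\le e^{-\delta t}+o(1)$, and then $\epsilon\int_0^{T/\epsilon}\rho\,\|z\|_{s_t}\,\mathrm dt\to0$. Consequently,
$$
\psi(t)=\psi(0)+\epsilon\int_0^t(\mathcal D+\mathcal CY\mathcal B)\psi\,\mathrm d\tau+o(1)
=\psi(0)+\epsilon\int_0^t\mathcal M_p\psi\,\mathrm d\tau+o(1).
$$
The second equality follows by integration by parts, using (11) and the bounded variation of $\psi$. Gronwall's inequality now yields, in the variables $(\psi,z)$ and the norms $\mathcal N$,
$$
\big\|P(T/\epsilon,s)-e^{T\mathcal M_p}\oplus0\big\|\to0. \tag{12}
$$

By (10), $\log\|{\wedge^j}P(T/\epsilon,s)\|\le jc\epsilon\int_0^{T/\epsilon}\rho(s_t)\,\mathrm dt$. The right side converges almost everywhere and in $L^1$. Fatou's lemma, (7) and (12) give
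$$
\limsup S_j(\epsilon,p_\epsilon)/\epsilon\le T^{-1}\log\|{\wedge^j}e^{T\mathcal M_p}\|.
$$
Letting $T\to\infty$ proves (ii).

(iii) For small $\delta$, the function $\rho$ is now bounded. Also $Y$ is continuous, so the Birkhoff averages of $Y\mathcal B$ converge uniformly. Thus (12), with $T=1$, holds uniformly in $s$ and in the Euclidean norm of $(\psi,z)$.

Let $j\ge1$ be a gap index. Then $\wedge^j(e^{\mathcal M_p}\oplus0)$ has a simple, strictly dominant eigenvalue of modulus $e^{\bar S_j}$. Split vectors as $v'+v''$ along its eigenline and the invariant complement. Choose a norm on the complement in which the restriction has norm less than $e^{\bar S_j}$. For small $\eta$, every matrix within distance $\eta$ preserves the cone $\|v''\|\le|v'|$ and multiplies $|v'|$ there by at least $e^{\bar S_j}-c\eta$. Iterating gives $\liminf S_j/\epsilon\ge\bar S_j$.

Between consecutive gap indices, $\bar S_j$ is affine in $j$, while $S_j$ is concave in $j$. The lower bound therefore extends to every $j$. ∎

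### 3.2 Lower bounds for arbitrary ergodic states

For a chaotic state, (12) need not be uniform, and rare orbit segments can destroy the invariant cone. We instead deform the parameter through complex values to a point where the lower bound follows from a trace.

**Proposition 4.** *Assume $(\mathrm H_1)$. Suppose that the slow equation in (6) is*
$$
\dot\chi=\epsilon\Big(-\vartheta\chi+\sum_{e=1}^mp_eu_e(\mathcal C_e\xi+\mathcal D_e\chi)\Big),\qquad m\ge n,
$$
*with $\vartheta\in\mathbb R$, column vectors $u_e$ and row vectors $\mathcal C_e,\mathcal D_e$. Put $v_e=\mathcal D_e+\mathcal C_eH$. If no principal minor of $(v_eu_{e'})_{e,e'\le n}$ vanishes, then $S_j/\epsilon\to\bar S_j$ in measure on bounded subsets of $\mathbb R^m$, for all $j\le n$.*

*Proof.* We use two standard facts.

- Let a sequence of subharmonic functions $\varphi_l$ on $\mathbb C^m$ be locally uniformly bounded above, and bounded below at one point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\varphi$. Along this subsequence, $\limsup\varphi_l(p_l)\le\varphi(p)$ whenever $p_l\to p$ [18, Theorem 4.1.9].
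- A proper holomorphic map $\mathbb C^m\to\mathbb C^m$ is open [19, Section 15.1].

*Step 1: a limit function.* Fix $j$ and a sequence $\epsilon\to0$, and put $\varphi_\epsilon=S_j(\epsilon,\cdot)/\epsilon$. At $p=0$ the system is block triangular and has $n$ exponents equal to $-\vartheta\epsilon$. Thus $\varphi_\epsilon(0)\ge-j\vartheta$. By Proposition 3(ii), a subsequence converges to a subharmonic function $\varphi\le\bar S_j$.

Let $O$ be the open set of $p$ for which $j$ is a gap index. On $O$, the function $\bar S_j$ is the real part of a holomorphic function. By the maximum principle, $\varphi=\bar S_j$ on each component of $O$ that contains one point of equality. We show that every component does.

*Step 2: a special point in each component.* Let $\pi(p)\in\mathbb C^m$ consist of the $n$ non-leading coefficients of the characteristic polynomial of $\sum_ep_eu_ev_e=\mathcal M_p+\vartheta I$, followed by $p_{n+1},\dots,p_m$.

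Suppose that $p_{n+1}=\dots=p_m=0$, and let $E=\{e:p_e\ne0\}$. The nonzero eigenvalues of $\sum_ep_eu_ev_e$ are those of the invertible matrix $(p_ev_eu_{e'})_{e,e'\in E}$. There are therefore exactly $|E|$ of them, counted with multiplicity. In particular, $\pi(p)=0$ only for $p=0$. The components of $\pi$ are homogeneous polynomials of positive degree, so $\pi$ is proper and hence open.

Let $\mathcal G$ be the open set of monic polynomials of degree $n$ whose roots can be labeled so that $\operatorname{Re}z_i>\operatorname{Re}z_{i'}$ for $i\le j<i'$. It is connected, being the image of a convex set of root tuples. We have $O=\pi^{-1}(\mathcal G\times\mathbb C^{m-n})$. The image of a component of $O$ is open and, by properness, closed in $\mathcal G\times\mathbb C^{m-n}$. It is thus the whole of this set.

Every component therefore contains a point $p^*$ with $p^*_{n+1}=\dots=p^*_m=0$ and characteristic polynomial $(z-1)^jz^{n-j}$. Its support $E$ has exactly $j$ elements, and $\bar S_j(p^*)=j(1-\vartheta)$.

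*Step 3: equality at $p^*$.* The vectors $u_e$, $e\in E$, are independent, since the corresponding minor is nonzero. For $p=tp^*$ with $t\in\mathbb C$, the condition $\chi\in\operatorname{span}\{u_e:e\in E\}$ defines an invariant subsystem with $j$ slow variables. All eigenvalues of its averaged matrix equal $t-\vartheta$. Let $S'(\epsilon,t)\le S_j(\epsilon,tp^*)$ be the sum of its $j$ largest exponents.

The function
$$
t\mapsto S'(\epsilon,t)/\epsilon-j(\operatorname{Re}t-\vartheta)
$$
is subharmonic and nonnegative at $t=0$. By Proposition 3(ii), it is at most $o(1)$ on $|t|\le2$. The mean value inequality shows that it tends to zero in $L^1$ of this disc. Hence it tends to zero along some sequence $t_\epsilon\to1$, and
$$
\varphi(p^*)\ge\limsup\varphi_\epsilon(t_\epsilon p^*)\ge j(1-\vartheta).
$$
We conclude that $\varphi=\bar S_j$ on $O$.

*Step 4: real parameters.* Take a closed polydisc in $O$ with real center. Choose $\delta_\epsilon\to0$ such that $\Delta_\epsilon=\bar S_j+\delta_\epsilon-\varphi_\epsilon\ge0$ on it. The function $\Delta_\epsilon$ is superharmonic in each variable and tends to zero in $L^1$. We can therefore choose points $p_\epsilon$, in a fixed compact subset of the product of the open upper half-discs, with $\Delta_\epsilon(p_\epsilon)\to0$.

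Seen from these points, the harmonic measure of each half-disc dominates a fixed multiple of Lebesgue measure on the middle half of its diameter. Let $Q$ be the product of these intervals. The superharmonic mean value inequality, applied in one variable after another, gives
$$\int_Q\Delta_\epsilon\le c\,\Delta_\epsilon(p_\epsilon)\to0.$$
The initial sequence was arbitrary. Thus $S_j/\epsilon\to\bar S_j$ in measure on bounded subsets of $O\cap\mathbb R^m$.

Finally, partition $\mathbb R^m$ into finitely many measurable sets according to the set of gap indices. On each of them, concavity in $j$ extends the lower bound to the remaining indices. Proposition 3(ii) supplies the upper bound. ∎

### 3.3 Proof of Theorem 2

System (2) has the form (6) with $\mathcal C=-RC$ and $\mathcal D=-R$. By Proposition 1, the assumption $\mu_i\in\Omega_q$ implies $(\mathrm H_q)$. For $q=1$ it also gives $H=\Phi(L^h)B$, so the averaged matrix is $M$.

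(a) At $\epsilon=0$, triangularizing $L^h$ makes (2) block triangular. Its largest exponent is then $\max\{0,\max_i\Lambda_0(\mu_i)\}$. The value of a subharmonic function at $0$ equals its upper limit along the positive axis, because a segment is non-thin at its endpoint [20, Theorem 3.8.3]. This proves the first claim. The second is Proposition 3(i).

(b) This is Proposition 3(ii) with $j=1$.

(c) Jensen's inequality gives $\Omega_1\subset\{\Lambda_0<0\}$. For a continuous linear cocycle over a compact flow, the growth rate of the supremum of the norm is the supremum of the largest exponents over all ergodic measures [21]. Hence $\Lambda_0(\mu)<0$ implies $\sup_s\|U_\mu(T,s)\|<1/2$ for some $T$. This persists near $\mu$ and gives uniform exponential decay there. Thus $\mu\in\Omega_1$. The contour formula in Proposition 1 transfers the uniform decay to $U$, and Proposition 3(iii) gives (5).

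(d) Apply Proposition 4 with $n=m=k$, $p=(r_{ij})$, $\vartheta=0$, and $u_e$ the unit vectors. Then $(v_eu_{e'})=-W$.

(e) As in [5, Proposition 1], the variables $\xi$ and $\eta=B\chi\in V$ form a closed system, with
$$
\dot\eta=\epsilon\Big(-\eta+\operatorname{diag}(\gamma)\sum_lL^{\mathrm D_lh}\xi^{(l)}\Big), \tag{13}
$$
where $\xi^{(l)}\in V$ collects the $l$th coordinates. Each node $i<N$ has an incoming link, because $Z_{ii}\ne0$. So $B$ maps onto $V$. Its kernel contributes only exponents $-\epsilon$ to (2), and the same number of eigenvalues $-1$ to $M$.

Apply Proposition 4 to the closed system, with $n=N-1$, $m=N$, $p=\gamma$, $\vartheta=1$, and $u_i$ the classes of the unit vectors in $V$. Then $v_iu_{i'}=Z_{ii'}$, and the claim follows. ∎

## 4 Synchronization on networks of phase oscillators and chaotic nodes

### 4.1 Phase oscillators with non-commuting structure matrices

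For the model of [5], we have $F=0$, $G=\mathrm Dg(0)$ and $b=g(0)$. Hence
$$
\Omega_1=\{\mu:\operatorname{Re}(\mathrm Dg(0)\mu)<0\},\qquad\Phi(\mu)=-\frac{g(0)}{\mathrm Dg(0)\mu}.
$$
Put $K_0=-\mathrm Dg(0)L^h$ and $K_1=-g(0)L^{\mathrm Dh}$ on $V$. If all $\mu_i\in\Omega_1$, Theorem 2(c) shows that the slow exponents of the reduced system are governed by the eigenvalues of
$$
-I-K_1K_0^{-1}. \tag{14}
$$
In contrast, [5, Proposition 2] uses the equations
$$
\lambda^2+(\epsilon-\mathrm Dg(0)\mu_i)\lambda-\epsilon\big(\mathrm Dg(0)\mu_i+g(0)\nu_i\big)=0, \tag{15}
$$
where $\nu_i$ are the diagonal entries of $L^{\mathrm Dh}$ in an eigenbasis of $L^h$. To first order, the small roots of (15) are $\epsilon$ times the *diagonal entries* of (14) in that basis. The derivation of (15) drops a term $O(\epsilon^2)$ from the characteristic determinant. For $\lambda=O(\epsilon)$, however, the retained product is itself $O(\epsilon^N)$, so the dropped term matters.

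The two answers can have opposite signs. Take a ring of four nodes with $a_{ij}=1$ for neighbors, and let $g(0)=\mathrm Dg(0)=-1$. Choose symmetric rules $h_{ij}=h_{ji}$ with
$$
h_{12}(\phi)=-1+\tfrac74\sin\phi,\qquad h_{34}=-1,\qquad h_{23}=h_{41}=-2.
$$
Then $w=-3$. The transverse eigenvalues of $L^h$ are $2,4,6$, with eigenvectors $(1,-1,-1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$. Moreover, $L^{\mathrm Dh}=-\frac74uu^T$ with $u=e_1-e_2$.

Thus $\mu_i+\nu_i=\frac14,\,4,\,\frac{17}4$, and (15) predicts stability, with leading exponent $-\epsilon/8+O(\epsilon^2)$. But $u^T(L^h)^{-1}u=\frac12+\frac16$, so (14) has the eigenvalue $-1+\frac74\cdot\frac23=\frac16$. The state is unstable, with $\Lambda=\epsilon/6+o(\epsilon)$.

### 4.2 Chaotic nodes with large bursts

The next two examples share one construction. Let $x=(y,v)$, let $\dot y=f_0(y)$ have a compact invariant set, and take all-to-all coupling, $a_{ij}=1$ for $i\ne j$, with $r_{ij}=1$. Choose smooth functions $a(y)$ and $b_0(y)$ and row vectors $c_{ij}$, and set
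$$
f=\big(f_0(y),\,(a(y)-\beta)v+wb_0(y)\big),\qquad
g(x,x')=\big(\beta(y'-y),\,b_0(y)-\beta(v'-v)\big),
$$
$$
h_{ij}(y,v)=-1/N+c_{ij}v,\qquad w=-(N-1)/N.
$$
Here $\beta>1+\sup\|\mathrm Df_0\|+\sup|a|$, with suprema over the invariant set. The synchronous flow contracts $v$ to zero, and on $v=0$ it is $\dot y=f_0(y)$.

We have $L^h=I$ on $V$, $F+G=\operatorname{diag}(\mathrm Df_0-\beta I,\,aI)$ and $b=(0,b_0)$. The $y$-variations decouple and have exponents at most $-1$. Apart from exponents $-\epsilon$, the remaining exponents are those of
$$
\dot\zeta_l=a\zeta_l+b_{0,l}\,\eta,\qquad\dot\eta=\epsilon\Big(-\eta+\sum_lL_l\zeta_l\Big),\qquad\zeta_l,\eta\in V, \tag{16}
$$
where $L_l$ is the Laplacian of the slopes in the $l$th coordinate of $v$.

The first example shows that $\Omega_1$ cannot be replaced by any $\Omega_q$ with $q<1$ in Theorem 2(b), whatever matrix is used in place of $M$. It also shows that the power in (a) is optimal. The mechanism is the one found by Derrida and Hilhorst for products of independent random matrices [22], and established rigorously for a class of such products in [23].

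**Proposition 5.** *For every $\alpha\in(0,1)$ there is a smooth two-node network, synchronized on a chaotic attractor with its physical measure, such that $\mu_1\in\Omega_q$ for all $q<\alpha$, but $\Lambda/\epsilon\to+\infty$. Moreover, $\Lambda$ is not $O(\epsilon^q)$ for any $q>\alpha$. The slopes can be arbitrarily small.*

*Proof.* Let $f_0$ be a suspension of the Smale solenoid with return time one. The return map doubles an angle $\theta\in\mathbb R/\mathbb Z$, which is uniformly distributed under the physical measure. Choose a smooth function $a_0$ whose integral over one revolution is $\cos2\pi\theta-\frac12$. Consider the convex function
$$
\Gamma(q)=\limsup_{T\to\infty}\frac1T\log\mathbb E\exp\Big(q\int_0^Ta_0\,\mathrm dt\Big).
$$
Averaging repeatedly over the two preimages $\theta$ and $\theta+\frac12$ gives $\Gamma(q)\le\log\cosh q-q/2$. Restricting to $0\le\theta\le2^{-T}$ gives $\Gamma(q)\ge q/2-\log2$. Hence $\Gamma$ has a unique positive zero $q_0$. It is negative on $(0,q_0)$ and positive beyond $q_0$.

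Take $v\in\mathbb R$, $a=(q_0/\alpha)a_0$, $b_0=1$, and any $\nu=-(c_{12}+c_{21})>0$. Put $U(T)=\exp\int_0^Ta\,\mathrm dt$. Since $\|U_\mu(T)\|\le e^{\beta|\mu-1|T}\max\{e^{-T},U(T)\}$, we have $\mu_1=1\in\Omega_q$ for $q<\alpha$.

System (16) reads $\dot\zeta=a\zeta+\eta$, $\dot\eta=\epsilon(\nu\zeta-\eta)$. Its propagator has nonnegative entries, so its $(\eta,\eta)$ entry is supermultiplicative. For $\zeta(0)=0$ and $\eta(0)=1$, we have $e^{\epsilon t}\eta(t)\ge1$ and $e^{\epsilon t}\zeta(t)\ge\int_0^tU(t)/U(\tau)\,\mathrm d\tau$. Integrating over $t\in[T-1,T]$ and $\tau\in[0,1]$ gives $e^{\epsilon T}\eta(T)\ge1+c\epsilon U(T)$ for $T\ge2$, with $c>0$ independent of $T$ and $\epsilon$. Therefore
$$
\Lambda\ge-\epsilon+T^{-1}\,\mathbb E\log\big(1+c\epsilon U(T)\big). \tag{17}
$$
It follows that $\liminf\Lambda/\epsilon\ge-1+c\,\mathbb EU(T)/T$ for every $T\ge2$. The right side is unbounded in $T$, because $\alpha<1$.

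Finally, suppose that $\Lambda=O(\epsilon^q)$ with $\alpha<q\le1$. By (17), the probability of $U(T)>1/\epsilon$ is $O(T\epsilon^q)$, uniformly in $T\ge2$. Then $\mathbb EU(T)^{q'}=O(T)$ for $\alpha<q'<q$. This contradicts $\Gamma(q_0q'/\alpha)>0$. ∎

In this example $\Lambda_0(\mu_1)<0$, so the frozen network is stable. Nevertheless, the state is unstable for every sufficiently small $\epsilon>0$.

### 4.3 Chaotic nodes with exceptional adaptation rates

The second example shows that the pointwise limit in Theorem 2(c) does not extend to all ergodic states, even under the hypothesis of (e). It uses rare rotations that exchange expanding and contracting directions, an idea due to Mañé and Bochi [14].

**Proposition 6.** *There is a smooth three-node network with a common rate and an ergodic synchronous state with the following properties. The frozen network contracts transverse perturbations uniformly, the hypothesis of Theorem 2(e) holds, and $\operatorname{Re}\sigma_1>3/4$. Yet $\Lambda<-\epsilon/2$ along a sequence $\epsilon\downarrow0$.*

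*Proof.* Let $f_0$ suspend a horseshoe with symbols $1,2$ and return time one. Take $v\in\mathbb R^2$ and $a=-1$. Let $b_{0,l}$ be a fixed bump of integral one during revolutions with symbol $l$, and zero otherwise. Put $c_{3j}=0$. Choose the other slopes so that the leading $2\times2$ blocks of $L_1$ and $L_2$ are
$$
\begin{pmatrix}2&0\\0&-2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
These blocks represent $L_1,L_2$ on $V$ in the coordinates $\eta_i-\eta_3$.

Let $\mathcal O$ be the open set of invariant measures for which symbol $2$ has frequency $u<1/10$. For ergodic measures in $\mathcal O$, we have $Z=(1-u)L_1+uL_2$. Its leading block has nonzero principal minors, and $\sigma_1=-1+\sqrt{4(1-u)^2-u^2}>3/4$.

For system (16), equation (9) holds with $\mathcal A=-I$ and $Y=I$. Over any time between $1/\epsilon$ and $4/\epsilon$, the propagator in $(\psi,z)$ is therefore $\Psi\oplus0+O(\epsilon)$, uniformly in $s$. Here $\Psi$ is the propagator of
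$$\dot\psi=\epsilon(-I+b_{0,1}L_1+b_{0,2}L_2)\psi.$$
Both $L_l$ are traceless. Hence the two largest exponents of (16) satisfy, uniformly over ergodic measures,
$$
\lambda_1+\lambda_2\le-2\epsilon+O(\epsilon^2). \tag{18}
$$

Define $S_1$ for any invariant measure by (7). It is upper semicontinuous in the measure. Thus the set $\mathcal O_n\subset\mathcal O$ on which $S_1<-\epsilon/2$ for some $\epsilon\in(0,1/n)$ is open. For the full shift, periodic measures are dense and ergodic measures are residual [24]. By Baire's theorem, it suffices to approximate each periodic measure in $\mathcal O$ by measures in $\mathcal O_n$.

Let $\mathsf w$ be the word of such a periodic orbit, and $\mathcal M$ its averaged $2\times2$ matrix. Consider the periodic word $\mathsf w^K2^l$, with $l$ large and $K$ much larger. Put $\epsilon_0=\pi/l$. Cut $\mathsf w^K$ into powers of $\mathsf w$ of duration $\tau/\epsilon_0$, with $1\le\tau\le4$. By periodic averaging, their propagators at $\epsilon_0$ are $e^{\tau\mathcal M}\oplus0+o(1)$ as $l\to\infty$. The propagator of $2^l$ is $-e^{-\pi}I\oplus0+o(1)$, and we merge it with the last piece.

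The matrix $\mathcal M$ has a simple real dominant eigenvalue. Hence all pieces but the last map a fixed proper convex cone around its eigenvector into the interior of that cone. The last piece maps it into the interior of the opposite cone. By the Perron–Frobenius theorem, the leading Floquet multiplier at $\epsilon_0$ is negative.

For this fixed orbit, the two leading multipliers tend to $1$ as $\epsilon\downarrow0$. If $\lambda_1>\lambda_2$ held throughout $(0,\epsilon_0]$, the leading multiplier would be real, nonzero and continuous, and could not change sign. So $\lambda_1=\lambda_2$ for some $\epsilon\in(0,\epsilon_0]$. For large $l$, we have $\epsilon_0<1/n$, and (18) gives $\lambda_1<-\epsilon/2$. As $K\to\infty$ with $l$ fixed, these periodic measures converge to that of $\mathsf w$. ∎

## 5 Conclusions

We have obtained a first-order stability criterion for slowly adapting networks with link-dependent rules and rates, assuming that the transverse Laplacian eigenvalues lie in the mean-stability region $\Omega_1$. The nodes enter through the function $\Phi$ in (3), and the network enters through the matrices in (4). This preserves the separation of dynamics and structure without commutation or diagonalizability. For phase oscillators, it replaces the diagonal approximation of [5] by the spectrum of (14).

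The criterion is sufficient for every ergodic synchronous state. It is exact to first order for uniquely ergodic states. For all other ergodic states, it is exact in measure under the stated conditions on minors. Propositions 5 and 6 show that neither a lower moment nor pointwise convergence is possible in general.

All statements concern linear transverse stability. They do not decide the marginal cases $\max_i\Lambda_0(\mu_i)=0$ and $\operatorname{Re}\sigma_1=0$. We also leave open whether the conditions on minors can be removed, and whether exceptional rates occur for physical measures.
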